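# The inequality relaxation of linear complementarity constraints: rate of convergence and exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mathematical program with linear complementarity constraints (MPCC) is compared with its relaxation in which every product $y_iw_i$ may be as large as $\tau$. For a feasible MPCC with a quadratic objective and a bounded polyhedron, we prove that the global minimizers of the relaxation lie within $O(\sqrt\tau)$ of the solution set, and that its optimal value is $v(0)+\kappa\sqrt\tau+O(\tau)$. No constraint qualification, nondegeneracy, second-order condition or uniqueness is assumed. The constant $\kappa$ is the value of a tangent relaxation. We then determine the exact complexity of such relaxations with rational data. The decision problem, which is NP-complete for $\tau=0$, is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete for $\tau>0$ and linear objectives, and $\exists\mathbb R$-complete for $\tau>0$ and convex quadratic objectives.

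**Key words:** complementarity constraints, relaxation, degeneracy, sequential quadratic programming, reverse convex programming, computational complexity

## 1. Introduction

We consider the mathematical program with linear complementarity constraints (MPCC)

$$\min\ f(x,y) \tag{1.1}$$
$$\text{s.t. } Cx+Dy\le c,\quad Ax+By=b,\quad Nx+My-w=q, \tag{1.2}$$
$$0\le w\perp y\ge 0, \tag{1.3}$$

where $x\in\mathbb R^n$, $y,w\in\mathbb R^m$ and $f$ is twice continuously differentiable. Write $z=(x,y,w)$. Let $\mathcal G$ be the polyhedron given by (1.2) and $y,w\ge0$, and put

$$\mathcal F(\tau)=\{z\in\mathcal G:\ y_iw_i\le\tau,\ i=1,\dots,m\}.$$

The relaxation $\mathcal N(\tau)$ minimizes $f$ over $\mathcal F(\tau)$. Its optimal value is denoted by $v(\tau)$, and $\mathcal N(0)$ is the MPCC.

This relaxation is due to Scholtes [16]. Liu, Perakis and Sun [10] built an SQP method on it, with two aims: to dispense with the linear independence constraint qualification (MPEC-LICQ) and nondegeneracy, and to allow $\mathcal N(\tau)$ to be infeasible. These aims raise two questions. How does $\mathcal N(\tau)$ approach the MPCC when no regularity is assumed? And what does it take to solve $\mathcal N(\tau)$, or to decide its feasibility?

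Most work on the first question concerns the stationarity of limit points; see [7, 10, 16]. Ralph and Wright [13] obtained the rate $O(\sqrt\tau)$ near a strongly stationary point satisfying a constraint qualification and a second-order condition. Without the MPEC-LICQ, however, a minimizer need not be strongly stationary. The direct argument is then weaker. A point of $\mathcal F(\tau)$ is within $O(\sqrt\tau)$ of $\mathcal F(0)$, so quadratic growth gives the rate $O(\tau^{1/4})$. One nonlinear constraint suffices to attain this rate. Consider

$$\min\ x^2-2y\quad\text{s.t.}\quad y\le x^2,\quad y=w,\quad 0\le w\perp y\ge0. \tag{1.4}$$

The origin is the minimizer and has quadratic growth, but the relaxed minimizers have $|x|=\tau^{1/4}$. We show that linear constraints exclude this behaviour.

The second question involves two complexity classes. PosSLP is the problem of deciding whether an arithmetic circuit computes a positive integer [2]. The class $\exists\mathbb R$ consists of the problems reducible to real solvability of polynomial systems [15]. One has $\mathrm{NP}\subseteq\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\exists\mathbb R$, and neither inclusion is known to be strict. Miltzow and Schmiermann [12] proved that addition, one convexly curved inequality and one concavely curved inequality give $\exists\mathbb R$-completeness. They asked whether the concave inequality $xy\le1$ alone is enough. This is the nonlinear constraint of $\mathcal N(1)$.

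Our results are as follows.

1. If $f$ is quadratic, $\mathcal G$ is bounded and the MPCC is feasible, then $v(\tau)=v(0)+\kappa\sqrt\tau+O(\tau)$. Moreover, all global minimizers of $\mathcal N(\tau)$ are within $O(\sqrt\tau)$ of the solution set (Theorem 2.5). For general $f$, the same holds locally at a minimizer with quadratic growth (Theorem 2.4).

2. The constant $\kappa$ vanishes under the MPEC-LICQ. Without it, deciding whether $\kappa\le-1$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete for rational MPCCs with a linear objective whose only feasible point is the origin (Corollary 5.5).

3. Given rational data, a rational $\tau>0$ and a rational threshold, deciding whether some $z\in\mathcal F(\tau)$ has objective value at most the threshold is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete for linear or concave quadratic $f$. It is $\exists\mathbb R$-complete for convex quadratic $f$ (Theorems 4.3, 5.4 and 5.6). For $\tau=0$ these problems are NP-complete, since one can guess a branch and apply [19].

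The convergence results concern minimizers of $\mathcal N(\tau)$, not arbitrary KKT points. The complexity results concern exact decisions. For a recent method that seeks stationary points of these MPCCs by sampling branches, see [8].

Section 2 proves the convergence results. Section 3 presents a layered SQP method, which Section 4 uses to construct short certificates. Section 5 proves hardness, and Section 6 gives examples.

A *circuit* starts from the constant $1$ and uses $+,-,\times,\div$. By carrying numerators and denominators separately, the sign of any gate can be decided with a PosSLP oracle. Norms are Euclidean unless another inner product is specified, and $e$ is the vector of ones. Reductions are polynomial-time many-one reductions.

## 2. The relaxation for small $\tau$

**Definition 2.1** *A reverse system in a variable $\xi$ is a finite family of constraints of two kinds:*

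*(Q) $g(\xi)\ge0$, where $g$ is a convex polynomial of degree at most two;*

*(H) $yw\le\tau$, where $\tau>0$ and $y,w$ are two coordinates of $\xi$ that the system requires to be nonnegative.*

Linear constraints are of kind (Q). Near a point where it is active, (H) reads $g\ge0$ with the convex function $g=\tau/(yw)-1$, and we always use this form for active constraints. Let $S$ be the solution set and $\xi\in S$. Convexity gives

$$\nabla g_j(\xi)^\top d\ge0\ \text{ for all active } j\quad\Longrightarrow\quad \xi+td\in S\ \text{ for small } t\ge0. \tag{2.1}$$

The next lemma is a version of results of Hillestad and Jacobsen [5] and Sen and Sherali [17].

**Lemma 2.2** *Suppose that the solution set $S$ of a reverse system is nonempty and lies in an orthant. Then its closed convex hull $\overline S$ is the sum of its recession cone and the convex hull of a finite subset of $S$.*

*Proof.* Let $\xi$ be an exposed point of $\overline S$. The exposing functional has compact upper level sets on $\overline S$, and it has the same supremum on the closed set $S$. Hence $\xi\in S$.

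If some $d\ne0$ were orthogonal to all active gradients, (2.1) would give $\xi\pm td\in S$, which is impossible. Thus $\xi$ is an isolated solution of its active equations. An algebraic set has finitely many isolated points, so there are finitely many exposed points. By [14, Theorems 18.5 and 18.6], these are all the extreme points, and the line-free set $\overline S$ has the stated form. ■

Let $\bar z$ be a local minimizer of the MPCC. For $0\le s\le1$, let $\mathcal T(\bar z,s)$ be the set of $d=(d_x,d_y,d_w)$ in the tangent cone of $\mathcal G$ at $\bar z$ such that

$$(d_y)_i(d_w)_i\le1\ \text{ if }\bar y_i=\bar w_i=0,\qquad (d_w)_i\le s\ \text{ if }\bar y_i>0,\qquad (d_y)_i\le s\ \text{ if }\bar w_i>0.$$

The *tangent relaxation* at $\bar z$ has the value

$$\kappa(\bar z)=\inf\{\nabla f(\bar z)^\top d:\ d\in\mathcal T(\bar z,0)\}\le0. \tag{2.2}$$

Any direction satisfies the product constraints after scaling. By Farkas' lemma, $\kappa(\bar z)=0$ therefore holds exactly when $\bar z$ is strongly stationary. In particular, it holds under the MPEC-LICQ.

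**Lemma 2.3** *The infimum in (2.2) is attained. There is $K>0$ such that, for all $s\in[0,1]$, every $d\in\mathcal T(\bar z,s)$ can be written as $d^0+d^1$, where*

*(i) $\bar z+td^0\in\mathcal F(0)$ whenever $t\ge0$ and $\|td^0\|\le1/K$;*

*(ii) $\|d^1\|\le K$ and $\nabla f(\bar z)^\top d^1\ge\kappa(\bar z)-Ks$.*

*In particular, $\nabla f(\bar z)^\top d\ge\kappa(\bar z)-Ks$.*

*Proof.* The pairs $(d,s)$ with $0\le s\le1$ and $d\in\mathcal T(\bar z,s)$ form the solution set of a reverse system. Divide this set into finitely many pieces by fixing the sign of every coordinate and, for each degenerate pair, which of $(d_y)_i,(d_w)_i$ is the smaller. Apply Lemma 2.2 to each nonempty piece, and let $V$ be the union of the resulting finite sets.

On a piece, $s$ and one fixed member of each pair lie in $[0,1]$. For a nondegenerate pair, this is the member that vanishes at $\bar z$. These coordinates vanish on the recession cone. A recession direction therefore has the form $(d^0,0)$, where $d^0$ is tangent to $\mathcal G$ and preserves complementarity. Since $\mathcal G$ is polyhedral, (i) holds for large $K$. Local optimality gives $\nabla f(\bar z)^\top d^0\ge0$.

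We thus have $d=d^0+d^1$ with $(d^1,s)\in\operatorname{conv}V$. If $s=0$, only points of $V$ with $s=0$ occur in the convex combination. Hence (2.2) is attained at such a point. For large $K$, the inequalities in (ii) hold on the finite set $V$, and so on its convex hull. ■

If $\bar d$ attains (2.2), then $\bar z+\sqrt\tau\,\bar d\in\mathcal F(\tau)$ for small $\tau$, and

$$f(\bar z+\sqrt\tau\,\bar d)=f(\bar z)+\kappa(\bar z)\sqrt\tau+O(\tau). \tag{2.3}$$

The next two theorems give matching lower bounds.

**Theorem 2.4** *Suppose that $\bar z\in\mathcal F(0)$, and that $f(z)\ge f(\bar z)+\mu\|z-\bar z\|^2$ for some $\mu>0$ and all $z\in\mathcal F(0)$ near $\bar z$. Let $z_\tau$ minimize $f$ over the points of $\mathcal F(\tau)$ in a sufficiently small fixed ball around $\bar z$. Then*

$$\|z_\tau-\bar z\|=O(\sqrt\tau),\qquad f(z_\tau)=f(\bar z)+\kappa(\bar z)\sqrt\tau+O(\tau).$$

*Proof.* The coordinates of $(y,w)$ that are positive at $\bar z$ are bounded away from zero on the ball. Hence $d=(z_\tau-\bar z)/\sqrt\tau$ lies in $\mathcal T(\bar z,s)$ with $s=O(\sqrt\tau)$. Split $d$ as in Lemma 2.3. The point $z^0=\bar z+\sqrt\tau\,d^0=z_\tau-\sqrt\tau\,d^1$ is feasible. With $\rho=\|z^0-\bar z\|$, Taylor's theorem gives

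$$f(z_\tau)\ge f(z^0)+\sqrt\tau\,\nabla f(\bar z)^\top d^1-O(\sqrt\tau\rho+\tau)\ge f(\bar z)+\mu\rho^2+\kappa(\bar z)\sqrt\tau-O(\sqrt\tau\rho+\tau).$$

Comparison with (2.3) yields $\rho=O(\sqrt\tau)$, and both claims follow. ■

For quadratic objectives, neither growth nor isolation has to be assumed.

**Theorem 2.5** *Suppose that $f$ is a polynomial of degree at most two, $\mathcal G$ is bounded and $\mathcal F(0)\neq\emptyset$. Let $\mathcal S$ be the set of global minimizers of the MPCC. Then $\kappa=\min_{\bar z\in\mathcal S}\kappa(\bar z)$ exists, and as $\tau\downarrow0$,*

$$v(\tau)=v(0)+\kappa\sqrt\tau+O(\tau),\qquad \operatorname{dist}(z_\tau,\mathcal S)=O(\sqrt\tau),$$

*uniformly over the global minimizers $z_\tau$ of $\mathcal N(\tau)$.*

*Proof.* The set $\mathcal F(0)$ is a finite union of polytopes, its branches. A quadratic function on a polytope exceeds its minimum by at least a positive multiple of the squared distance to its set of minimizers [11]. Applying this to every branch, we obtain $\mu>0$ with

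$$f(z')\ge v(0)+\mu\operatorname{dist}(z',\mathcal S)^2\qquad(z'\in\mathcal F(0)). \tag{2.4}$$

On a branch, the KKT points with a given complementarity pattern form a polytope. Two such points satisfy $\nabla f(z)^\top(z'-z)=\nabla f(z')^\top(z'-z)=0$, so $f(z)=f(z')$. Hence $\mathcal S$ is a finite union of polytopes.

Fix such a representation, with $J$ vertices in total. For now, define $\kappa$ as the least value of $\kappa(\cdot)$ at these vertices. Let $a$ be their least positive $y$- or $w$-coordinate, or $1$ if there is none. Below, $c_1,c_2,\dots$ depend only on the problem, and $\Lambda\ge\max\{2,4/a\}$ is a constant to be chosen at the end.

Let $z=z_\tau$ and $\sigma=\sqrt\tau$. Let $\bar z$ be a nearest point of $\mathcal S$ to $z$, and put $\rho=\|z-\bar z\|$ and $h=\rho+\sigma$. By compactness, $h\to0$ uniformly as $\tau\to0$.

Write $\bar z=\sum_jt_jz^j$ as a convex combination of the vertices of one polytope $\Pi$ in the representation. The affine functions $\ell_j(z')=\nabla f(z^j)^\top(z'-z^j)$ vanish on $\Pi$, since $f$ is constant there. As $\nabla f$ is affine, for every $z'$ we have

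$$f(z')=v(0)+\sum_jt_j\ell_j(z')+\tfrac12(z'-\bar z)^\top\nabla^2f\,(z'-\bar z). \tag{2.5}$$

*Large and small weights.* One of the intervals $[\Lambda^lh,\Lambda^{l+1}h)$, $0\le l\le J$, contains no $t_j$. Let $\beta$ be its left endpoint. Call $j$ *large* if $t_j\ge\Lambda\beta$, and *small* if $t_j<\beta$. For small $\tau$ there is a large index, because $\sum_jt_j=1$.

Let $j$ be large and $y^j_i>0$. Since $at_j\ge4h$,

$$y_i\ge at_j-\rho\ge at_j/2\ge2\sigma,\qquad w_i\le2\tau/(at_j)\le\sigma/2. \tag{2.6}$$

The same holds with $y$ and $w$ exchanged. Thus $(z-z^j)/\sigma\in\mathcal T(z^j,2\sigma/(at_j))$, and Lemma 2.3 gives

$$\ell_j(z)\ge\kappa\sigma-c_1\tau/t_j\ge-c_2\sigma. \tag{2.7}$$

Put $\eta=\sum_{j\text{ large}}\max\{\ell_j(z),0\}$. Then $\eta\le c_3\rho$, since $\ell_j(\bar z)=0$. Using (2.7) for the nonpositive terms, and $\kappa\le0$, we obtain

$$\sum_{j\text{ large}}t_j\ell_j(z)\ge\kappa\sigma-Jc_1\tau+\Lambda\beta\eta. \tag{2.8}$$

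*A feasible comparison point.* Let $P$ be the branch that sets to zero the smaller member of each pair $(y_i,w_i)$ of $z$. By (2.6), $z^j\in P$ for every large $j$. Hence the polytope

$$P'=\{z'\in P:\ \ell_j(z')=0\text{ for all large }j\}$$

is nonempty. The point $z$ violates the branch equations by at most $\sigma$, and by (2.7) it violates the other equations by at most $\eta+c_2\sigma$. Only finitely many systems $P'$ can occur, so Hoffman's bound [6] gives $z'\in P'$ with

$$\|z'-z\|\le c_4(\eta+\sigma)\le c_5h.$$

Subtract (2.5) at $z'$ from (2.5) at $z$. The small indices and the quadratic terms contribute at least $-c_6\beta(\eta+\sigma)$, because $h\le\beta$. Also, (2.4) gives $f(z')\ge v(0)+\mu\rho^2-2\mu\rho\|z'-z\|$. With (2.8), it follows that

$$f(z)\ge v(0)+\kappa\sigma+\mu\rho^2+\Lambda\beta\eta-c_7\beta(\eta+\sigma).$$

The constant $c_7$ does not depend on $\Lambda$, so we may take $\Lambda\ge c_7$. Since $\beta\le\Lambda^Jh$,

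$$f(z)\ge v(0)+\kappa\sigma+\mu\rho^2-c_7\Lambda^J\sigma(\rho+\sigma).$$

On the other hand, (2.3) gives $f(z)\le v(0)+\kappa\sigma+O(\tau)$. Hence $\rho=O(\sigma)$, and the expansion follows. Finally, comparing the expansion with (2.3) at an arbitrary $\bar z\in\mathcal S$ shows that $\kappa\le\kappa(\bar z)$. ■

Thus the gap $v(0)-v(\tau)$ is $O(\tau)$ if every global minimizer is strongly stationary, and has exact order $\sqrt\tau$ otherwise. Problem (2.2) is itself a relaxation $\mathcal N(1)$ with a linear objective. The remaining sections determine how hard such problems are.

## 3. The algorithm

The usual region of quadratic convergence of SQP shrinks as the constraint gradients approach linear dependence. We avoid this dependence by introducing the constraints in order of scale. The idea is related to the layered steps of Vavasis and Ye [20].

Let $g_0$ be a quadratic function, and let $g_1,\dots,g_r$ be constraint functions. In this section, derivatives and norms in $\xi$ refer to a fixed inner product. The algorithm itself does not depend on that inner product.

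**Assumption 3.1** *There are $\xi^*$, $\lambda^*$, $C_0\ge1$ and $\theta_1,\dots,\theta_r>0$ such that*

*(1) $g_i(\xi^*)=0$ and $|\lambda_i^*|\le2$ for $i\ge1$, the vectors $a_i=\nabla g_i(\xi^*)$ are linearly independent, and $\nabla g_0(\xi^*)+\sum_i\lambda_i^*a_i=0$;*

*(2) $\nabla^2g_0+\sum_i\lambda^*_i\nabla^2g_i(\xi^*)=I$;*

*(3) on the ball $\|\xi-\xi^*\|\le\theta_i$, the function $g_i$ is $C^3$, with $\|\nabla^2g_i\|\le C_0$ and $\|\nabla^3g_i\|\le C_0/\theta_i$.*

A vector $\hat\lambda$ and quadratic functions $\hat g_1,\dots,\hat g_r$ are called *$\varepsilon$-accurate* if

$$|\hat\lambda_i-\lambda_i^*|\le\varepsilon,\quad|\hat g_i(\xi^*)|\le\varepsilon\theta_i^2,\quad\|\nabla\hat g_i(\xi^*)-a_i\|\le\varepsilon\theta_i,\quad\|\nabla^2\hat g_i-\nabla^2g_i(\xi^*)\|\le\varepsilon. \tag{3.1}$$

Number the constraints so that, among $a_k,\dots,a_r$, the vector $a_k$ has the largest distance from the span of $a_1,\dots,a_{k-1}$. Call this distance $\sigma_k$. Then $\sigma_1\ge\dots\ge\sigma_r>0$, and

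$$[a_1\ \cdots\ a_r]=U\Sigma T. \tag{3.2}$$

Here $U$ has orthonormal columns, $\Sigma=\operatorname{diag}(\sigma_i)$, and $T$ is unit upper triangular with entries in $[-1,1]$. Every leading block $T_k$ satisfies $\|T_k^{-1}\|\le2^r$.

Merge the numbers $\sigma_i$ and $\theta_i$ into a list $\rho_1\ge\dots\ge\rho_{2r}$, keeping the $\sigma_i$ in their order. The algorithm uses only the order of this list.

The algorithm maintains an index $k$ and functions $f_i\in\{\hat g_i,g_i\}$. An *SQP step* replaces $(\xi,\lambda)$ by $(\xi+d,\lambda^+)$, where

$$\Big(\nabla^2g_0+\sum_i\lambda_i\nabla^2f_i(\xi)\Big)d+\nabla g_0(\xi)+\sum_i\lambda_i^+\nabla f_i(\xi)=0,$$
$$f_i(\xi)+\nabla f_i(\xi)^\top d=0\quad(i\le k),\qquad\lambda_i^+=\hat\lambda_i\quad(i>k).$$

**Algorithm 3.2** (*Layered SQP*)

*Step 1.* Choose an integer $t$ and any $\xi$. Set $k=0$, $\lambda=\hat\lambda$ and $f_i=\hat g_i$ for all $i$. Take one SQP step and set $j=1$.

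*Step 2.* If $\rho_j$ is one of the $\sigma_i$, increase $k$ by one. If it is $\theta_i$, set $f_i=g_i$.

*Step 3.* Reset $\lambda=\hat\lambda$ and take $t+1$ SQP steps.

*Step 4.* If $j=2r$, stop. Otherwise increase $j$ by one and go to Step 2.

The order of the list and the data in (3.1) are supplied from outside. In Section 4 they are guessed as part of a certificate.

**Theorem 3.3** *Under Assumption 3.1 there is $\varepsilon=2^{-O(r)}$, depending only on $r$ and $C_0$, with the following property. If the data are $\varepsilon$-accurate and $2^{2^t}\ge\rho_1/(\varepsilon\rho_{2r})$, then Algorithm 3.2 is well defined, and its output satisfies $\|\xi-\xi^*\|\le\rho_12^{-2^t}$.*

*Proof.* Count Step 1 as stage $0$, and put $\rho_0=\rho_1$ and $\rho_{2r+1}=0$. Fix a stage $j$, and write $\rho=\rho_j$ and $\rho'=\rho_{j+1}$. In this stage:

- $\sigma_i\ge\rho$ for $i\le k$, and $\sigma_i\le\rho'$ for $i>k$;
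- $\theta_i\ge\rho$ if $g_i$ has replaced $\hat g_i$, and $\theta_i\le\rho'$ otherwise.

Define $\bar\lambda$ by requiring that $\bar\lambda_i=\hat\lambda_i$ for $i>k$ and that the first $k$ entries of $T(\bar\lambda-\lambda^*)$ vanish. By (3.2),

$$\|\bar\lambda-\lambda^*\|\le2^{O(r)}\varepsilon,\qquad\Big\|\sum_i(\bar\lambda_i-\lambda_i^*)a_i\Big\|\le r^{3/2}\varepsilon\rho'. \tag{3.3}$$

Let $E=\rho\,T_k^{-1}\operatorname{diag}(\sigma_1,\dots,\sigma_k)^{-1}$. Then $\|E\|\le2^r$ and $[a_1\cdots a_k]E=\rho U_k$, where $U_k$ consists of the first $k$ columns of $U$. Introduce $\omega=(u,p)$ through

$$\xi=\xi^*+\rho u,\qquad\lambda=\bar\lambda+(Ep,0),$$

and let $F(\omega)$ be the gradient in $\omega$ of $\rho^{-2}\big(g_0(\xi)+\sum_i\lambda_if_i(\xi)\big)$.

There is $K=2^{O(r)}\ge1$, depending only on $r$ and $C_0$, such that for every $\varepsilon\le1$,

$$\|F(0)\|\le K\varepsilon\rho'/\rho,\qquad\|F'(0)-\Gamma\|\le K\varepsilon,\qquad\text{where }\Gamma=\begin{pmatrix}I&U_k\\U_k^\top&0\end{pmatrix},$$

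and such that $F'$ is $K$-Lipschitz on the unit ball. The two displayed estimates follow from (3.1), (3.3) and Assumption 3.1. For the Lipschitz bound, the only nonzero third derivatives are $\rho\sum_i\lambda_i\nabla^3f_i$ and the combinations of the $\nabla^2f_i$ with coefficients from $E$. These are bounded by $2^{O(r)}$, since $\nabla^3f_i=0$ unless $\theta_i\ge\rho$.

Enlarge $K$ so that replacing $\bar\lambda$ by $\hat\lambda$ in the upper left block of $F'$ changes it by at most $K\varepsilon$. Now take $\varepsilon=1/(1000K^2)$.

The eigenvalues of $\Gamma$ are among $1$ and $(1\pm\sqrt5)/2$. Thus every matrix within $1/4$ of $\Gamma$ has norm at most $2$ and an inverse of norm at most $4$. This applies to $F'$ on the ball $\|\omega\|\le1/(8K)$. The map $\omega\mapsto\omega-\Gamma^{-1}F(\omega)$ is a $\frac12$-contraction of that ball into itself. Hence $F$ has a zero $\omega^*$ with

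$$\|\omega^*\|\le4K\varepsilon\rho'/\rho. \tag{3.4}$$

We show by induction that each stage $j\ge1$ starts with $\|\xi-\xi^*\|\le5K\varepsilon\rho_j$. In stage $0$, the map $F$ is affine and $\bar\lambda=\hat\lambda$. One step therefore reaches $\omega^*$, which proves the claim for $j=1$.

Suppose that stage $j$ starts with $\|u\|\le5K\varepsilon$. The current multiplier enters an SQP step only through the Hessian. So the first step produces

$$\omega^1=(u,0)-W^{-1}F(u,0),$$

where $W$ is $F'(u,0)$ with $\hat\lambda$ in its upper left block. Here $\|W-\Gamma\|\le1/4$ and $\|F(u,0)\|\le11K\varepsilon$. Thus $\|\omega^1-\omega^*\|\le53K\varepsilon\le1/(16K)$.

The remaining steps are Newton steps for $F$. They satisfy $\|\omega^+-\omega^*\|\le2K\|\omega-\omega^*\|^2$ and stay in the ball. After $t$ of them, the error is at most $2^{-2^t}$.

For $j<2r$, the choice of $t$ and (3.4) give $\|\xi-\xi^*\|\le5K\varepsilon\rho'$, completing the induction. For $j=2r$ we have $\omega^*=0$, which gives the result. ■

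## 4. Short certificates

We need two bounds from real algebraic geometry, [3, Theorem 4] and [9, Theorem 1].

**Lemma 4.1** *For each degree bound there is a polynomial $P$ with the following property. Consider polynomial equations, weak polynomial inequalities and a polynomial objective, with rational coefficients and total encoding length $L$.*

*(i) If the system is solvable, it has a solution of norm at most $2^{2^{P(L)}}$.*

*(ii) If its solution set is compact and nonempty, the minimum of the objective is zero or has absolute value at least $2^{-2^{P(L)}}$.*

A coefficient $2^{2^k}$ can be included at polynomial cost in $k$, using additional variables and repeated squaring. Call a positive number *moderate* if it and its reciprocal are at most $2^{2^{\operatorname{poly}(L)}}$.

**Proposition 4.2** *Let a rational reverse system of length $L$ be solvable, and add the bounds $|\xi_j|\le2^{2^{P(L)}}$. The resulting system has a solution $\xi^*$ such that, for every $t$, a circuit of size $\operatorname{poly}(L,t)$ computes a point within $2^{-2^t}$ of $\xi^*$.*

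*Proof.* The solution set is compact, and it is nonempty by Lemma 4.1(i). Maximize $g_0=\frac12\|\xi\|^2$ on it. By (2.1), Farkas' lemma and Carathéodory's theorem, there are active constraints $g_1,\dots,g_r$ with independent gradients such that

$$\xi+\sum_i\lambda_i\nabla g_i(\xi)=0,\qquad\lambda_i>0. \tag{4.1}$$

If $r=0$, then $\xi=0$ and we are done.

Otherwise, form the system expressing feasibility, activity of these $r$ constraints, (4.1), and the existence of reciprocals of the $\lambda_i$ and of a right inverse of the Jacobian. It is polynomial of bounded degree, because an active constraint (H) has gradient $-(w,y)/\tau$. By Lemma 4.1(i), it has a solution of norm at most $2^{2^{\operatorname{poly}(L)}}$. Take $\xi^*$ from this solution.

Multiply each $g_i$ by a moderate power of two $\pi_i$, so that its multiplier becomes $\lambda_i^*\in[1,2]$. Use the inner product defined by

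$$H=I+\sum_i\lambda_i^*\nabla^2g_i(\xi^*).$$

Parts (1) and (2) of Assumption 3.1 then hold. All the summands are positive semidefinite, so $\nabla^2g_i(\xi^*)\preceq H$. For a constraint (Q), part (3) and the bounds on $\hat g_i$ in (3.1) hold with $\theta_i=1$ and $\hat g_i=g_i$.

For a constraint (H), write

$$g_i(\xi)=\pi_i\phi(A_i\xi),\qquad\phi(s_1,s_2)=\frac1{s_1s_2}-1,\qquad A_i\xi=(2^{-l}y,\ 2^lw/\tau).$$

Choose the integer $l$ so that $A_i\xi^*$ lies on the arc $\{(s,1/s):1\le s\le2\}$. The number $2^l$ is moderate. There is an absolute constant $c\in(0,\frac14]$ such that, within distance $c$ of this arc,

$$cI\preceq\nabla^2\phi\preceq c^{-1}I,\qquad\|\nabla^3\phi\|\le c^{-1}.$$

It follows that $\|A_iu\|\le\|u\|_H/\sqrt{c\pi_i}$. Hence part (3) holds with $\theta_i=c^{3/2}\sqrt{\pi_i}$ and $C_0=c^{-2}$.

To obtain $\hat g_i$, replace $\phi$ by its quadratic Taylor polynomial at a rational point within $c^2\varepsilon$ of $A_i\xi^*$. The errors in the value, gradient and Hessian at $\xi^*$ are at most $c^5\varepsilon^3\pi_i$, $c^{5/2}\varepsilon^2\sqrt{\pi_i}$ and $\varepsilon$, respectively. These satisfy (3.1).

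The expansion points and the numbers $\hat\lambda_i$ need $O(r)$ bits each. Moderate powers of two have circuits of polynomial size. The numbers $\sigma_i$ and $\theta_i$ are moderate, by the bounds on $\xi^*$, the multipliers and the right inverse. Therefore Theorem 3.3 gives the required accuracy after $\operatorname{poly}(L,t)$ SQP steps from $\xi=0$. The estimate also holds in the Euclidean norm, since $H\succeq I$.

Each step evaluates rational functions and solves a nonsingular linear system. With a suitable fixed pivot order, this is a circuit of polynomial size. ■

The combination of Newton iterations, a separation bound and PosSLP in the next proof follows [2, 4].

**Theorem 4.3** *Solvability of rational reverse systems is in $\mathrm{NP}^{\mathrm{PosSLP}}$. In particular, so is the decision problem for $\mathcal N(\tau)$ with rational data, $\tau>0$, and a linear or concave quadratic objective.*

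*Proof.* Add the bounds of Proposition 4.2, and write all constraints in polynomial form $p_j(\xi)\ge0$. Apply Lemma 4.1(ii) to

$$\min\{s:\ 0\le s\le1,\ p_j(\xi)+s\ge0\text{ for all }j\}.$$

This gives $\eta=2^{-2^{\operatorname{poly}(L)}}$ such that the system is solvable whenever some $\xi$ satisfies $p_j(\xi)\ge-\eta$ for all $j$.

The verifier guesses a circuit of polynomial size for $\xi$. It uses the oracle to check that no division by zero occurs and that these inequalities hold. If the system is solvable, Proposition 4.2 supplies such a circuit, since the $p_j$ have moderate Lipschitz constants near the box.

An upper bound on a linear or concave quadratic objective is a constraint of kind (Q). ■

## 5. Hardness

Tarasov and Vyalyi [18] simulated arithmetic circuits by semidefinite constraints. Here the only nonlinear tool is an upper bound on a reciprocal, and we must force these bounds to be tight.

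We build a system from linear constraints and constraints $\alpha\beta\le1$, $\alpha,\beta\ge0$, where $\alpha,\beta$ are affine. Such a system has the form $\mathcal F(\tau)$ for any fixed rational $\tau>0$, with $M=I$. To see this, put its variables into $x$. For each product add a variable $x_i'$, and impose

$$y_i=\alpha,\qquad y_i+x_i'=\tau\beta,\qquad w_i=y_i+x_i'.$$

We begin with bits $b_j$. The constraints $0\le b_j\le1$ and $(1+b_j)(2-b_j)\le2$ force $b_j\in\{0,1\}$. The extensions in Lemmas 5.1–5.3 preserve the property that the system has exactly one solution for each choice of the bits.

A function of the bits is *known* if it equals a rational affine function of the variables at that solution. A quantity $a$ is *certified* if $|a|<1$ and the three quantities $a$, $1/(1-a)$, $1/(1+a)$ are known. Below, "can be" means by adding a constant number of variables and constraints.

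If $Y>0$ is known, the constraints $u\ge0$ and $Yu\le1$ introduce a variable with $0\le u\le1/Y$.

**Lemma 5.1** *(i) If $Z>0$ and $1/Z$ are known, then $1/(1+Z)$ can be made known.*

*(ii) If $a$ is certified and $c$ is rational with $|c|>1$, then $1/(c-a)$ can be made known. Consequently, $\theta a$ can be certified for every rational $\theta\in[-1,1]$.*

*Proof.* (i) Impose $0\le u\le1/(1+Z)$, $0\le u'\le1/(1+1/Z)$ and $u+u'=1$. The upper bounds add up to $1$, so both are attained.

(ii) Apply (i) to

$$Z=\frac{c-1}{c+1}\cdot\frac{1+a}{1-a},\qquad\text{for which}\qquad\frac1{1+Z}=\frac{c+1}2\Big(1-\frac{c-1}{c-a}\Big).\qquad■$$

**Lemma 5.2** *If $a$ and $b$ are certified, then $(a+b)/20$ can be certified.*

*Proof.* For $U>p>V>0$, the numbers

$$Y=\frac1{U-p}+\frac1{V+p},\qquad Y'=\frac1{p-V}-\frac1{U+p}$$

are positive and satisfy

$$\frac1Y+\frac1{Y'}=\frac{(U-p)(V+p)+(U+p)(p-V)}{U+V}=2p\,\frac{U-V}{U+V}. \tag{5.1}$$

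Let $(A,B)$ be either $(a+10,b+10)$ or $(a+11,b+9)$. In both cases $A,B\in(8,12)$. Use (5.1) with $(U,p,V)=(A,7,B/2)$ and with $(U,p,V)=(2B,14,A)$. By Lemma 5.1(ii), the four resulting numbers $Y_1,\dots,Y_4$ can be made known.

Introduce variables $0\le u_j\le1/Y_j$, and put $s=(u_1+u_2)/14$ and $s'=(u_3+u_4)/28$. By (5.1),

$$s\le\frac{2A-B}{2A+B},\qquad s'\le\frac{2B-A}{2B+A}.$$

With $Z=(2A+B)/(A+2B)$, these inequalities read

$$5-3s\ge4/Z,\qquad5-3s'\ge4Z.$$

Now impose $(5-3s)(5-3s')\le16$. This holds exactly when $u_j=1/Y_j$ for all four $j$. Thus $Z$ and $1/Z$ become known. By Lemma 5.1(i), so does

$$\frac3{1+Z}-1=\frac B{A+B}.$$

The two choices of $(A,B)$ have the same sum, and their values of $B$ differ by $1$. Subtraction therefore makes $1/(20+a+b)$ known. The same construction for $-a,-b$ gives $1/(20-a-b)$. ■

**Lemma 5.3** *There is a rational $\gamma\in(0,\frac12]$ such that $\gamma(a+b)$ and $\gamma ab$ can be certified whenever $a$ and $b$ are certified.*

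*Proof.* By Lemma 5.1, the positive numbers

$$Y_1=\frac1{1-a}+\frac1{1+a},\qquad Y_2=\frac1{a+2}-\frac1{a+4}$$

can be made known. Their reciprocals are $(1-a^2)/2$ and $(a+2)(a+4)/2$, whose sum is $(9+6a)/2$. Imposing this sum on variables $0\le u_j\le1/Y_j$ makes $a^2$ known.

The quantity $q=(a^2+6a-4)/12$ satisfies

$$1-q=(2-a)(8+a)/12,\qquad1+q=(2+a)(4+a)/12.$$

By partial fractions and Lemma 5.1(ii), it can be certified.

The constant $\frac12$ is certified. By Lemmas 5.1 and 5.2, any fixed rational linear combination of certified quantities can be certified after multiplication by a sufficiently small positive rational constant. Apply this first to $a^2=12q-6a+4$, and then to

$$2ab=400\Big(\frac{a+b}{20}\Big)^2-a^2-b^2.$$

Finally, decrease the constants to a common $\gamma$. ■

**Theorem 5.4** *For every fixed rational $\tau>0$, deciding whether $\mathcal F(\tau)\ne\emptyset$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. Hardness holds with $M=I$, with $\mathcal G$ bounded, and with all coefficients in a fixed finite set.*

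*Proof.* Membership is Theorem 4.3. For hardness, consider the following problem. Given division-free circuits with common Boolean inputs, decide whether some input makes all their outputs nonnegative.

This problem is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard. Let the inputs describe an accepting run of an oracle machine, including its queries and answers. An arithmetized Boolean formula checks the run. Each query is evaluated by the recursion

$$v_j=\sum_{i,i'<j}\ \sum_{\ast\in\{+,-,\times\}}b_{jii'\ast}\,(v_i\ast v_{i'}),$$

where the selector bits describe the queried circuit. If its integer output is $v$ and the answer bit is $b$, the answer is correct exactly when $b(v-1)-(1-b)v\ge0$.

Represent every gate value as a quotient $P/Q$ of certified quantities with $Q>0$. The constant $1$ is represented by $(\frac12,\frac12)$, and a bit $b$ by $(\frac b2,\frac12)$. The quantity $b/2$ is certified because

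$$1/(1-b/2)=1+b,\qquad1/(1+b/2)=1-b/3.$$

Using Lemma 5.3, represent products, and sums or differences, by

$$(\gamma P_1P_2,\ \gamma Q_1Q_2)\qquad\text{and}\qquad\big(\gamma(\gamma P_1Q_2\pm\gamma P_2Q_1),\ \gamma^2Q_1Q_2\big).$$

Impose $P\ge0$ at each output. The system is solvable exactly when the circuit problem has a solution.

Store each known quantity in its own variable. The system then consists of copies of finitely many fixed blocks. All numerators and denominators lie in $[-\frac12,\frac12]$, and the variables inside a block are continuous functions of its inputs. Hence all variables are bounded by a constant, and these bounds can be added to $\mathcal G$. ■

The same difficulty appears in the limit $\tau\downarrow0$.

**Corollary 5.5** *Consider rational MPCCs with a linear objective, bounded $\mathcal G$ and $\mathcal F(0)=\{0\}$. For these problems, deciding whether the constant of Theorem 2.5 satisfies $\kappa\le-1$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete.*

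*Proof.* Membership follows from (2.2), Lemma 2.3 and Theorem 4.3.

For hardness, take an instance of Theorem 5.4 with $\tau=1$. Multiply the right-hand sides of its linear constraints by a new variable $t\in[0,1]$. Add a complementarity pair with $y_0=w_0=t$, and minimize $-t$. Complementarity forces $t=0$, and the homogenized bounds then force $z=0$.

In the tangent relaxation, the new pair gives $t\le1$. The value $t=1$ is possible exactly when the original instance is feasible. ■

The last reduction uses a Taylor expansion at a very small scale, an idea taken from [12]. Lemma 5.3 supplies that scale without any convex constraint.

**Theorem 5.6** *For every fixed rational $\tau>0$, deciding whether a rational convex quadratic $f$ satisfies $f(z)\le0$ at some $z\in\mathcal F(\tau)$ is $\exists\mathbb R$-complete.*

*Proof.* Membership is immediate. By [1], it is $\exists\mathbb R$-hard to decide whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ have a solution with all variables in $[\frac12,2]$. Let $l$ be twice the number of product equations.

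By Lemma 4.1(ii), there is $\eta=2^{-2^{\operatorname{poly}(L)}}$ with the following property. If there is no solution, every point of the box satisfying the linear equations violates some product equation by at least $\eta$.

Starting from $\frac12$, iterate $a\mapsto\gamma a^2$ polynomially many times. This gives a certified $\delta$ with $0<\delta\le\eta/(128(l+1))$. By Lemma 5.3, $\delta^2$ and $\beta=128\delta^3$ can be made known.

Introduce variables $s_i\in[\delta/2,2\delta]$, representing $\delta\xi_i$, and impose the scaled linear equations. For each product equation, let $s_\pm=s_i\pm s_j$. Introduce variables $t_\pm$ satisfying

$$(1+s_\pm)(1-s_\pm+t_\pm)\le1,\qquad|t_+-t_--4\delta^2|\le2\beta,$$

with both factors nonnegative. The product constraint says that $t\le s^2/(1+s)$. Since $|s|\le4\delta\le\frac12$, this upper bound is within $\beta$ of $s^2$. Take the convex objective

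$$f=\sum(s^2-t)-l\beta,$$

where the sum runs over all $l$ pairs $(s_\pm,t_\pm)$.

If the equations have a solution, the choice $t=s^2/(1+s)$ is feasible and gives $f\le0$. Conversely, suppose that $f\le0$ at a feasible point. Each term $s^2-t$ is at least $-\beta$, and hence at most $(2l-1)\beta$. Since $s_+^2-s_-^2=4s_is_j$, we obtain

$$|\xi_i\xi_j-1|\le\frac{(2l+2)\beta}{4\delta^2}=64(l+1)\delta<\eta$$

for every product equation. Thus the equations have a solution. ■

## 6. Examples and remarks

The first example shows that the orders in Theorem 2.5 cannot be improved. Consider

$$\min\ y^2-y\quad\text{s.t.}\quad y=w\le1,\quad0\le w\perp y\ge0.$$

For $\tau\le\frac14$, the relaxed minimizer is $y=w=\sqrt\tau$, and $v(\tau)=-\sqrt\tau+\tau$.

The second example shows that the theorem depends on relaxing by inequalities. The problem $\min\{y^2+w:0\le w\perp y\ge0,\ y,w\le1\}$ is solved by the origin. If complementarity is replaced by the equation $yw=\tau$, the minimizer for small $\tau$ has $y=(\tau/2)^{1/3}$. Example (1.4) shows that the linearity of (1.2) is also needed.

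The third example concerns the detection of infeasibility. Let $\delta_0=\frac12$ and $\delta_{j+1}=\gamma\delta_j^2$. Lemma 5.3 gives a system with $O(k)$ variables and constraints, and with bounded coefficients, whose only solution has the coordinate $0<\delta_k\le2^{-2^k}$. Add a pair with $y_0=1+\delta_k$ and $w_0=1$. Then $\mathcal N(1)$ is infeasible, although some $z\in\mathcal G$ satisfies

$$\|(y\circ w-e)_+\|_1\le2^{-2^k},$$

where $\circ$ is the componentwise product. This is the infeasibility measure used in [10]. No positive tolerance with polynomially many bits separates feasible from infeasible relaxations by this measure.

Finally, consider systems built from $x+y=z$, $x\ge0$, $x=1$ and $xy\le1$. After guessing the signs of the variables, such a system becomes a reverse system. Conversely, the systems in Theorem 5.4 can be written with these four kinds of constraints. Their solvability problem is therefore $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. This determines the complexity of the case asked about in [12]: it is $\exists\mathbb R$-complete if and only if $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$. We do not decide whether these two classes are equal.
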